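\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\bS}{\mathbb{S}}
\renewcommand{\Im}{\mathrm{Im}\,}
\renewcommand{\Re}{\mathrm{Re}\,}
\newcommand{\D}{\nabla}
\newcommand{\eps}{\epsilon}
\newcommand{\lam}{\lambda}

\title{The Lowest Energy of Continuous Families of States in Spherical Bipartite Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We determine how low the energy of the spherical pure $(p,q)$-spin bipartite model, with $p,q\ge 2$, can be kept when the state must depend continuously on a parameter. If the parameter is the first species, which has proportion $\gamma\in(0,1)$, we show that $N^{-1}\inf_f\max_\sigma H_N(\sigma,f(\sigma))$, taken over continuous $f$, converges to the $\gamma$-quantile of the limiting spectral measure of the rescaled Hessian. The dual quantity has the same limit, which gives an asymptotic minimax theorem for this non-convex, non-concave payoff. If the parameter is the disorder, ranging over a random sphere of dimension $k\to\infty$ with $k=o(N)$, the optimal energy is the threshold $-E_\infty$. Thus Kivimae's ground-state formula, proved for $p,q\ge 97$, holds uniformly along such a family, but no energy in $(-E_0,-E_\infty)$ can be maintained continuously along it.
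\end{abstract}

\section{Introduction}

The ground-state energy of a spin glass records how low the energy can go for one realization of the Hamiltonian. It does not say whether the low-energy states of a family of Hamiltonians can be joined into a continuous family. A bipartite model raises this question by itself, since each configuration of one species defines a Hamiltonian for the other. In this work we answer it for the pure spherical bipartite model of Auffinger and Chen \cite{AC}.

Fix $p,q\ge 2$ and $0<\gamma<1$, and let $N=N_1+N_2$ with $|N_1-\gamma N|=O(1)$. Let $S_i$ be the sphere of radius $\sqrt{N_i}$ in $\R^{N_i}$. The Hamiltonian is the function on $S_1\times S_2$ given by
\begin{equation}\label{eqn:H}
H_N(\sigma,\tau)=\sum_{i_1,\dots,i_p=1}^{N_1}\sum_{j_1,\dots,j_q=1}^{N_2}J_{i_1,\dots,i_p;j_1,\dots,j_q}\,\sigma_{i_1}\cdots\sigma_{i_p}\tau_{j_1}\cdots\tau_{j_q},
\end{equation}
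where the coefficients are independent centered Gaussians of variance $N/(N_1^pN_2^q)$.

The annealed complexity of this model was computed by McKenna \cite{McK}. Kivimae \cite{Kiv} expressed it through a single probability measure $\mu=\mu_{p,q,\gamma}$, recalled in Section \ref{subsection:notation}. Two energies play a special role: the left edge $-E_\infty$ of the support of $\mu$, and the lowest zero $-E_0$ of the complexity. For $p,q\ge 97$, it is shown in \cite{Kiv} that for $E\in(-E_0,-E_\infty)$ the second moment of the number of critical points below $NE$ matches the square of the first at exponential scale, and as a consequence that a.s.
\begin{equation}\label{eqn:GS}
\lim_{N\to\infty}\frac1N\min_{\sigma,\tau}H_N(\sigma,\tau)=-E_0 .
\end{equation}

We ask how far such an existence statement can be strengthened to a continuous one. Consider first
\[
V_N=\inf_{f\in C(S_1,S_2)}\ \max_{\sigma\in S_1}H_N(\sigma,f(\sigma)),\qquad
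V_N'=\sup_{g\in C(S_2,S_1)}\ \min_{\tau\in S_2}H_N(g(\tau),\tau).
\]
The maps $f$ and $g$ may depend on the disorder in any way, and no modulus of continuity is imposed. We will see in Lemma \ref{lem:measure} that $\mu$ is symmetric, has no atoms, and has support $[-E_\infty,E_\infty]$. Hence there is a unique $E_*=E_{p,q,\gamma;*}\in(-E_\infty,E_\infty)$ with
\[
\mu_{p,q,\gamma}\big((-\infty,E_*]\big)=\gamma .
\]
Our main result is the following.

\begin{theorem}\label{thm:main}
Let $p,q\ge2$ and $0<\gamma<1$. For each $\eps>0$ there is $c>0$ such that for all large $N$,
\[
\P\Big(\Big|\frac{V_N}{N}-E_*\Big|>\eps\Big)+\P\Big(\Big|\frac{V_N'}{N}-E_*\Big|>\eps\Big)\le e^{-cN^2}.
\]
In particular, $V_N/N$ and $V_N'/N$ converge a.s.\ to the same limit $E_*$.
\end{theorem}

Thus the zero-sum game with payoff $H_N$ has an asymptotic value when the second player must respond continuously. If $\gamma=1/2$, this value is $0$ for all $p,q\geq 2$. If $\gamma=p/(p+q)$, then $\mu$ is a semicircle law and
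\[
E_*=-2\sqrt{\frac{p+q-1}{p+q}}\,\cos\varphi,\qquad\text{where }\varphi\in(0,\pi)\text{ solves }\ \varphi-\sin\varphi\cos\varphi=\pi\gamma .
\]
For comparison, let $-E_0(q)$ be the ground-state energy of the spherical pure $q$-spin model, $q\ge3$ \cite{ABC,Sub17}. For each fixed $\sigma$, the best response has limiting energy $-\sqrt{1-\gamma}\,E_0(q)$. This is strictly below $E_*$ (see Remark \ref{rem:interlace}), and it tends to $-\infty$ with $q$, whereas $|E_*|<E_\infty\le2$.

Our second result concerns (\ref{eqn:GS}) itself. Here both species are optimized and the disorder is the parameter. Let $H_N^1,\dots,H_N^{k+1}$ be independent copies of $H_N$, and for $\theta$ in the unit sphere $\bS^k\subset\R^{k+1}$ let $H_N^\theta=\sum_i\theta_iH_N^i$. Each $H_N^\theta$ has the law of $H_N$. We set
\[
V_{N,k}=\inf_{f\in C(\bS^k,S_1\times S_2)}\ \max_{\theta\in\bS^k}H_N^\theta(f(\theta)).
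\]

\begin{theorem}\label{thm:disorder}
Let $p,q\ge2$, $0<\gamma<1$, and $1\le k=k_N=o(N)$.
\begin{enumerate}
\item[(a)] We have a.s.\ that $N^{-1}\max_{\theta}|\min H_N^\theta-\E\min H_N|\to0$. In particular, if $p,q\ge97$, then (\ref{eqn:GS}) holds for $H_N^\theta$ uniformly in $\theta\in\bS^k$.
\item[(b)] For each $\eps>0$ there is $k_0=k_0(p,q,\eps)$ such that if $k_N\ge k_0$ for large $N$, then a.s.
\[
\limsup_{N\to\infty}\Big|\frac{V_{N,k}}{N}+E_\infty\Big|\le\eps .
\]
In particular, $V_{N,k}/N\to-E_\infty$ a.s.\ if $k_N\to\infty$.
\end{enumerate}
\end{theorem}

For $p,q\ge 97$, the interval $(-E_0,-E_\infty)$ treated in \cite{Kiv} therefore consists, up to its endpoints, of exactly the energies which are reached at every member of such a family but cannot be maintained continuously once $k$ is large. Since $k_0$ does not depend on $N$, we also obtain a lower bound for a single realization of the disorder.

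\begin{corollary}\label{cor:lip}
Let $p,q\ge2$, $0<\gamma<1$ and $\eps>0$. There are $C$ and $N_0$ such that for every $N\ge N_0$, every $L\ge1$, and every $L$-Lipschitz map $\mathcal A$ from the Euclidean space of coefficients in (\ref{eqn:H}) to $S_1\times S_2$,
\[
\P\big(H_N(\mathcal A(J))\ge-(E_\infty+\eps)N\big)\ge(NL)^{-C}.
\]
\end{corollary}

The next example shows that $k_0$ cannot be chosen independently of the degrees.

\begin{proposition}\label{prop:example}
Let $p\ge2$, $q\ge3$, $0<\gamma<1$, and let $k\ge1$ be fixed. Then a.s.
\[
\limsup_{N\to\infty}\frac{V_{N,k}}{N}\le-\sqrt{\frac{1-\gamma}{e(k+1)}}\;E_0(q).
\]
For fixed $p,\gamma,k$ and large $q$, the right-hand side is smaller than $-E_\infty$.
\end{proposition}

We now discuss related work. Since \cite{Kiv}, the free energy of the pure multi-species models was computed by Subag \cite{SubTAP} under a convergence assumption, and that of all multi-species spherical models by Chen and Mourrat \cite{CM}. These results concern unconstrained optimization. The work closest to ours is that of Huang and Sellke \cite{HS}, who prove that $-E_\infty$ is the optimal energy for algorithms whose Lipschitz constant in the disorder is bounded independently of $N$. The upper bound in Theorem \ref{thm:disorder}(b) could also be deduced from their algorithm. Their lower bound uses the concentration of the overlap between outputs, which is not available for a map that is only continuous. We know of no earlier result on $V_N$. Continuous responses are a classical tool in minimax theory under convexity assumptions \cite{Aubin}.

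The probabilistic part of our proof combines two known ideas. The first is the rescaling of the Hessian from \cite{Kiv}, after which the energy acts as a scalar shift. It makes the index a function of the energy, a relation familiar for critical points of unipartite models \cite{BD,ABC}. The second is the observation, used by Subag \cite{Sub21}, that the spectrum of the Hessian concentrates strongly enough to be controlled at all points at once. Given these, the lower bounds follow from classical Morse theory.

The main difficulty is the matching construction. The gradient flow pushes the graph of a map down to the energy $E_*$, but the resulting cycle need not be a graph. Michael's selection theorem \cite{Michael} does produce graphs, but it asks that each sublevel set of $H_N(\sigma,\cdot)$ be $(N_1-2)$-connected, and so takes no account of the dependence on $\sigma$. We prove instead a selection theorem, Proposition \ref{prop:upper}, whose only hypothesis is a lower bound on the index of the \emph{full} Hessian. Its proof uses flows which preserve graphs. These are obstructed where several critical values of $H_N(\sigma,\cdot)$ pull $\sigma$ in conflicting directions, much as in the critical point theory of distance functions \cite{GS}. We remove each obstruction by a local modification. The dimension count used there is modeled on the one in Goodwillie's proof of the higher Blakers--Massey theorem \cite{Goo}. The construction gives no bound on the modulus of continuity, and we make no claim about mixed models.

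In Section \ref{section:outline} we state the auxiliary results and deduce from them all of the statements above. Section \ref{section:lemmas} contains the random matrix estimates, and Section \ref{section:selection} contains the topological arguments.

\subsection{Notation}\label{subsection:notation}

We write $(p_1,p_2)=(p,q)$ and $(\gamma_1,\gamma_2)=(\gamma,1-\gamma)$. The parameter $\theta$ will be treated as a third species, with $p_0=1$ and $\gamma_0=0$. For species $s,t$ we let $\kappa_{st}=1-\delta_{st}/p_s$. Let $\bH$ be the upper half plane. There are unique functions $m_1,m_2:\bH\to\bH$ with
\begin{equation}\label{eqn:dyson}
-\frac1{m_s(z)}=z+\sum_{t=1}^2\kappa_{st}\gamma_tm_t(z),\qquad s=1,2,
\end{equation}
and $m_s(z)=\int(x-z)^{-1}\mu_s(dx)$ for compactly supported probability measures $\mu_s$ (see Section 1.1 and Appendix C of \cite{Kiv}). We set
\[
\mu=\gamma_1\mu_1+\gamma_2\mu_2,\qquad M=\gamma_1m_1+\gamma_2m_2,\qquad -E_\infty=\min\mathrm{supp}\,\mu .
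\]
By (\ref{eqn:dyson}), the moments of $\mu$ are polynomials in the $\kappa_{st}$ with nonnegative coefficients. Comparing with the semicircle law, for which $\kappa_{st}=1$, gives $E_\infty\le2$.

The eigenvalues of a symmetric matrix are denoted $\lam_1\le\lam_2\le\cdots$, and its index is the number of negative eigenvalues. All manifolds are smooth, products carry the product metric, and $\D^2$ is the Riemannian Hessian. Almost sure statements will follow from summable bounds, so they hold for any coupling of the different $N$.

\section{Outline of the Proof of Theorem \ref{thm:main} and Auxiliary Results}\label{section:outline}

We start with two deterministic results. Let $B$ and $F$ be closed Riemannian manifolds, with $n=\dim B\ge1$. For a smooth function $h(b,y)$ on $B\times F$, let
\[
v(h)=\inf_{f\in C(B,F)}\ \max_{b\in B}h(b,f(b)).
\]
We note that $|v(h)-v(h')|\le\|h-h'\|_\infty$.

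\begin{proposition}\label{prop:lower}
Suppose that at each critical point of $h$ with $h\le E$, the Hessian $\D^2h$ has fewer than $n$ nonpositive eigenvalues. Then $v(h)\ge E$.
\end{proposition}

\begin{proposition}\label{prop:upper}
Suppose that at each point with $h\ge E$ and $\partial_yh=0$, the full Hessian $\D^2h$ has index at least $n+2\lceil\sqrt n\,\rceil$. Then $v(h)\le E$.
\end{proposition}

Both are proved in Section \ref{section:selection}. To apply them we pass to unit spheres. Let the set of species $\mathcal S$ be either $\{1,2\}$ or $\{0,1,2\}$, let $(d_0,d_1,d_2)=(k,N_1-1,N_2-1)$ with $k\le N$, and define on $\prod_{s\in\mathcal S}\bS^{d_s}$ the field
\[
X(x)=N^{-1/2}\Big\langle G,\bigotimes_{s\in\mathcal S}x_s^{\otimes p_s}\Big\rangle,
\]
where $G$ is a tensor with independent standard Gaussian entries. After rescaling the spheres, $X$ is $H_N/N$ if $\mathcal S=\{1,2\}$, and is $H_N^\theta/N$, with $\theta=x_0$, if $\mathcal S=\{0,1,2\}$. Let $\|G\|$ be the maximum of the multilinear form $G$ over unit vectors. A standard net argument gives $\E\|G\|\le C_0\sqrt N$ with $C_0=C_0(p,q)$, so by Gaussian concentration
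\begin{equation}\label{eqn:inj}
\P(\|G\|>\sqrt{\ell N})\le e^{-\ell N/8}\qquad\text{for }\ell\ge4C_0^2 .
\end{equation}

Following \cite{Kiv}, let $D$ act as multiplication by $\sqrt{p_s}$ on the species $s$. Let $W(x)$ be the restriction to the tangent space at $x$ of the quadratic form $D^{-1}\partial^2X(x)D^{-1}$, where $\partial^2$ is the Euclidean Hessian. By homogeneity, the radial derivative of $X$ in the species $s$ is $p_sX$. Hence at every point $x$, critical or not,
\begin{equation}\label{eqn:shift}
D^{-1}\D^2X(x)D^{-1}=W(x)-X(x)I .
\end{equation}
For fixed $x$, in an orthonormal basis adapted to the species, $W(x)$ is distributed as the symmetric matrix $W$ with independent centered Gaussian entries on and above the diagonal satisfying
\begin{equation}\label{eqn:W}
\E[W_{ij}^2]=N^{-1}(1+\delta_{ij})\kappa_{st}\qquad\text{for $i$ in species $s$ and $j$ in species $t$.}
\end{equation}
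This is seen by taking each $x_s$ to be the first coordinate vector and using rotation invariance. The identity (\ref{eqn:shift}) turns the two propositions into a bound of Courant--Fischer type, valid for every value of $G$.

\begin{corollary}\label{cor:sandwich}
Let $B$ be one of the spheres, $n$ its dimension, and $F$ the product of the others. If $\dim F\ge2\lceil\sqrt n\,\rceil$, then
\[
\min_x\lam_n(W(x))\le v(X)\le\max_x\lam_{n+2\lceil\sqrt n\,\rceil}(W(x)).
\]
\end{corollary}

\begin{proof}
By (\ref{eqn:shift}) and Sylvester's law of inertia, $\D^2X(x)$ has the same signature as $W(x)-X(x)I$. Thus Proposition \ref{prop:lower} applies to every $E$ smaller than the left-hand side, and Proposition \ref{prop:upper} applies to every $E$ larger than the right-hand side.
\end{proof}

It remains to locate these eigenvalues uniformly in $x$. We first need to know that the support of $\mu$ has no gaps.

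\begin{lemma}\label{lem:measure}
For $p,q\ge2$ and $0<\gamma<1$, the measure $\mu$ is symmetric, has a bounded density, and has support $[-E_\infty,E_\infty]$. For $E<-E_\infty$ we have $m_1(E),m_2(E)>0$ and $M(E)<|E|$.
\end{lemma}

In particular, the quantile function $Q:(0,1)\to\R$ of $\mu$ is continuous, with $Q(0+)=-E_\infty$ and $Q(\gamma)=E_*$.

\begin{lemma}\label{lem:bulk}
Let $\mathcal S=\{1,2\}$, or let $\mathcal S=\{0,1,2\}$ with $k=o(N)$. If $j_N/N\to\alpha\in(0,1)$ and $\eps>0$, then there is $c>0$ such that for large $N$,
\[
\P\Big(\max_x|\lam_{j_N}(W(x))-Q(\alpha)|>\eps\Big)\le e^{-cN^2}.
\]
\end{lemma}

\begin{lemma}\label{lem:edge}
Let $\mathcal S=\{0,1,2\}$. For each $\eps>0$ there is $k_0=k_0(p,q,\eps)$ such that if $k_0\le k=o(N)$, then for large $N$,
\[
\P\Big(\min_x\lam_k(W(x))<-E_\infty-\eps\Big)\le e^{-N}.
\]
\end{lemma}

These lemmas are proved in Section \ref{section:lemmas}. We can now prove the results of the introduction.

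\begin{proof}[Proof of Theorem \ref{thm:main}]
Take $\mathcal S=\{1,2\}$, $B=\bS^{N_1-1}$ and $F=\bS^{N_2-1}$, so that $V_N/N=v(X)$. Both indices in Corollary \ref{cor:sandwich} are $\gamma N+o(N)$, and so the bound for $V_N$ follows from Lemma \ref{lem:bulk}. Next, $-V_N'$ is the quantity $V_N$ for the Hamiltonian $-H_N$ with the two species exchanged. This is a $(q,p)$ model with proportion $1-\gamma$, which has the same measure $\mu$. Since $\mu$ is symmetric, $Q(1-\gamma)=-Q(\gamma)$, and the bound for $V_N'$ follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:disorder}]
Take $\mathcal S=\{0,1,2\}$. By (\ref{eqn:inj}), outside an event of probability $e^{-N}$ the function $\theta\mapsto N^{-1}\min H_N^\theta$ is $C$-Lipschitz, with $C=C(p,q)$. For fixed $\theta$, it differs from its mean by more than $\eps$ with probability at most $2e^{-\eps^2N/2}$. As $\bS^k$ has an $(\eps/C)$-net of size $e^{o(N)}$, a union bound gives the first claim in (a). The second follows from (\ref{eqn:GS}).

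For (b), take $B=\bS^k$ and $F=\bS^{N_1-1}\times\bS^{N_2-1}$, so that $V_{N,k}/N=v(X)$. The lower bound follows from Corollary \ref{cor:sandwich} and Lemma \ref{lem:edge}. For the upper bound, choose $\alpha>0$ with $Q(\alpha)<-E_\infty+\eps/2$. For large $N$ we have $k+2\lceil\sqrt k\,\rceil\le\lfloor\alpha N\rfloor$, so we may conclude by Corollary \ref{cor:sandwich} and Lemma \ref{lem:bulk}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:lip}]
Fix $k=k_0(p,q,\eps/4)$, and let $J^\theta$ be the coefficients of $H_N^\theta$. For large $N$, with probability at least $1/2$ we have that $V_{N,k}\ge-(E_\infty+\eps/2)N$ and that all coefficients of $H_N^1,\dots,H_N^{k+1}$ lie in $[-1,1]$. On this event, the function $\theta\mapsto N^{-1}H_N^\theta(\mathcal A(J^\theta))$ is $N^{C'}L$-Lipschitz, and its maximum is at least $-E_\infty-\eps/2$. It is therefore at least $-E_\infty-\eps$ on a cap of radius $\eps/(2N^{C'}L)$. For suitable $C$, this cap has normalized measure at least $2(NL)^{-C}$. Since each $J^\theta$ has the law of $J$, the claim follows from Fubini's theorem.
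\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:example}]
Expand $X(\theta,\sigma,\tau)$ in monomials of $(\theta,\sigma)$. The coefficients are independent Gaussian fields in $\tau$. For $1\le i\le k+1$, the coefficient $g_i$ of $\theta_i\sigma_i\sigma_{k+2}^{p-1}$ has covariance $pN^{-1}(\tau,\tau')^q$. Let $\bar g$ be the average of the $g_i$, and set
\[
\sigma(\theta)=\big(\theta/\sqrt p,\ \sqrt{1-1/p},\ 0,\dots,0\big).
\]
The fields $g_i-\bar g$ are jointly independent of $\bar g$, so that
\[
X(\theta,\sigma(\theta),\tau)=p^{-1/2}(1-1/p)^{(p-1)/2}\,\bar g(\tau)+R(\theta,\tau).
\]
Here $R$ is a combination, with bounded coefficients depending on $\theta$, of a bounded number of fields which have variance $O(1/N)$ and are independent of $\bar g$. Let $\tau_*$ minimize $\bar g$. Then a.s.\ $\max_\theta|R(\theta,\tau_*)|\to0$, and
\[
\bar g(\tau_*)\to-\sqrt{p(1-\gamma)/(k+1)}\;E_0(q).
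\]
The map $f(\theta)=(\sigma(\theta),\tau_*)$ gives the bound, since $(1-1/p)^{p-1}\ge1/e$. The last claim holds because $E_\infty\le2$, while $E_0(q)/\sqrt{\log q}\to1$ (see Corollary 2.9 of \cite{McK}).
\end{proof}

\begin{remark}\label{rem:interlace}
For $\mathcal S=\{1,2\}$, Cauchy interlacing bounds $\lam_{N_1}(W)$ from below by the least eigenvalue of the block of the second species, which is a multiple of a GOE matrix. Hence $E_*\ge-2\sqrt{(1-\gamma)(q-1)/q}$. Since $E_0(q)>2\sqrt{(q-1)/q}$ for $q\ge3$ \cite{ABC}, we get $E_*>-\sqrt{1-\gamma}\,E_0(q)$.
\end{remark}

\section{Proof of Lemmas \ref{lem:measure}, \ref{lem:bulk}, and \ref{lem:edge}}\label{section:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:measure}]
The functions $-\overline{m_s(-\bar z)}$ also solve (\ref{eqn:dyson}), so $\mu$ is symmetric by uniqueness. Taking imaginary parts in (\ref{eqn:dyson}) gives $|m_s|^{-2}\,\Im m_s>\kappa_{ss}\gamma_s\,\Im m_s$. As $p_s\ge2$, it follows that
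\begin{equation}\label{eqn:m-bound}
|m_s|^{-2}>\gamma_s(1-1/p_s)\ge\gamma_s/p_s\qquad\text{on }\bH .
\end{equation}
In particular $M$ is bounded, so that $\mu$ has a bounded density. Writing (\ref{eqn:dyson}) as $-1/m_s=z+M-\gamma_sm_s/p_s$ and taking real parts, we find
\[
\Re(z+M)=-\big(|m_s|^{-2}-\gamma_s/p_s\big)\,\Re m_s,\qquad s=1,2 .
\]
Suppose that $\Re z<0$. If $\Re(z+M)\ge0$, then (\ref{eqn:m-bound}) gives $\Re m_s\le0$ for both $s$, and so $\Re(z+M)\le\Re z<0$, a contradiction. Therefore
\begin{equation}\label{eqn:signs}
\Re(z+M)<0\quad\text{and}\quad\Re m_1,\Re m_2>0\qquad\text{whenever }\Re z<0 .
\end{equation}

We next claim that on $\bH$, with principal branches,
\begin{equation}\label{eqn:log}
\int\log(x-z)\,\mu(dx)=-1-zM-\sum_s\gamma_s\log m_s-\frac12\sum_{s,t}\kappa_{st}\gamma_s\gamma_tm_sm_t .
\end{equation}
Indeed, (\ref{eqn:dyson}) says that the right-hand side is stationary in $(m_1,m_2)$, so both sides have derivative $-M$. Their difference tends to $0$ as $z\to i\infty$, because $zm_s\to-1$.

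Now let $E<0$ lie outside the support of $\mu$. Then $m_s(E)$ is real. It is nonzero by (\ref{eqn:dyson}), and hence positive by (\ref{eqn:signs}). As $z\to E$, the imaginary part of the right-hand side of (\ref{eqn:log}) tends to $0$, while that of the left-hand side tends to $-\pi\mu((-\infty,E))$. Thus $E$ lies to the left of the whole support. By symmetry, the support is $[-E_\infty,E_\infty]$.

Finally, on $(-\infty,-E_\infty)$ the function $E+M(E)$ is strictly increasing, and it is nonpositive by (\ref{eqn:signs}). It is therefore negative there.
\end{proof}

The other two lemmas rest on one concentration estimate. For a set $I$ of $\ell$ consecutive indices, let $\Lambda_I=\ell^{-1}\sum_{i\in I}\lam_i$.

\begin{lemma}\label{lem:uniform}
For each $\eps>0$ there are $c,\ell_0>0$, depending only on $(p,q,\eps)$, such that if $|I|=\ell\ge\ell_0$, then
\[
\P\Big(\max_x|\Lambda_I(W(x))-\E\Lambda_I(W)|>\eps\Big)\le e^{-c\ell N}.
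\]
\end{lemma}

\begin{proof}
By the Hoffman--Wielandt inequality, $\Lambda_I$ is $\ell^{-1/2}$-Lipschitz for the Hilbert--Schmidt norm. By (\ref{eqn:W}), $\Lambda_I(W)$ is then a $\sqrt{2/(\ell N)}$-Lipschitz function of independent standard Gaussians. Hence for fixed $x$,
\begin{equation}\label{eqn:pointwise}
\P\big(|\Lambda_I(W(x))-\E\Lambda_I(W)|>\eps/2\big)\le2e^{-\eps^2\ell N/16}.
\end{equation}
On the event $\|G\|\le\sqrt{\ell N}$, the second and third derivatives of $X$ have operator norm at most $C\sqrt\ell$ on the product of the unit balls. Any two points $x,x'$ are related by a rotation which preserves each species and is within $|x-x'|$ of the identity in operator norm. Using this rotation to identify the tangent spaces, we see from Weyl's inequality that each $\lam_i(W(x))$ is $C\sqrt\ell$-Lipschitz in $x$, after enlarging $C$. A net of mesh $\eps/(2C\sqrt\ell)$ may be chosen with at most $(C'\sqrt\ell/\eps)^{3N}$ points. For large $\ell$, the claim now follows from (\ref{eqn:inj}), (\ref{eqn:pointwise}) and a union bound.
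\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:bulk}]
For $\mathcal S=\{1,2\}$, the empirical spectral measure of $W$ converges weakly in probability to $\mu$. This is the global law for Gaussian matrices with a variance profile \cite{AEK}; for the present profile, see Section 4 and Appendix C of \cite{Kiv}. By interlacing, the same holds after adding $k=o(N)$ rows and columns. By Lemma \ref{lem:measure}, it follows that $\lam_{\lfloor\beta N\rfloor}(W)\to Q(\beta)$ in probability for each $\beta\in(0,1)$.

Choose $\eta>0$ with $|Q(\alpha\pm2\eta)-Q(\alpha)|<\eps/3$, and let $I_\pm$ be the set of integers between $(\alpha\pm\eta)N$ and $(\alpha\pm2\eta)N$. With probability tending to one, $\Lambda_{I_\pm}(W)$ is within $\eps/3$ of $Q(\alpha)$. Since (\ref{eqn:pointwise}) holds with any positive number in place of $\eps$, the mean $\E\Lambda_{I_\pm}(W)$ is within $\eps/2$ of $Q(\alpha)$ for large $N$. As $\Lambda_{I_-}\le\lam_{j_N}\le\Lambda_{I_+}$ for large $N$, we conclude by Lemma \ref{lem:uniform}.
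\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:edge}]
For $I=\{1,\dots,k\}$ we have $\lam_1\le\Lambda_I\le\lam_k$. By Lemma \ref{lem:uniform}, it is thus enough to show that $\liminf_N\E\lam_1(W)\ge E$ for each $E<-E_\infty$. Let $m_s=m_s(E)$ for $s=1,2$, and let $m_0=(|E|-M(E))^{-1}$. These numbers are positive by Lemma \ref{lem:measure}, and since $\gamma_0=0$ they satisfy
\begin{equation}\label{eqn:three}
\frac1{m_s}+\sum_{t=0}^2\kappa_{st}\gamma_tm_t=|E|,\qquad s=0,1,2 .
\end{equation}
For a probability vector $a=(a_0,a_1,a_2)$, let $T_a$ be the set of vectors $u=(u_0,u_1,u_2)$ with $u_s\in\R^{d_s}$ and $|u_s|^2=a_s$. Let $u,u'\in T_a$ and $R_s=(u_s,u_s')$. Since $(a_s-R_s)(a_t-R_t)\ge0$, we have
\[
\E\big[((u,Wu)-(u',Wu'))^2\big]=\frac4N\sum_{s,t}\kappa_{st}(a_sa_t-R_sR_t)\le\frac4N\sum_s(\kappa a)_s|u_s-u_s'|^2 .
\]
The right-hand side is the squared increment of a linear Gaussian field. By the Sudakov--Fernique inequality, the AM-GM inequality and (\ref{eqn:three}),
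\[
\E\max_{u\in T_a}\big(-(u,Wu)\big)\le2\sum_s\sqrt{\frac{d_s}{N}a_s(\kappa a)_s}\le\sum_s\Big(\frac{a_s}{m_s}+\frac{d_s}Nm_s(\kappa a)_s\Big)=|E|+o(1).
\]
Each of these maxima has variance at most $2/N$, and $\E\|W\|$ is bounded. For any $\eta>0$, a finite number of the sets $T_a$, independent of $N$, form an $\eta$-dense subset of the unit sphere. Hence $-\E\lam_1(W)\le|E|+C\eta+o(1)$, which completes the proof.
\end{proof}

\section{Proof of Propositions \ref{prop:lower} and \ref{prop:upper}}\label{section:selection}

\begin{proof}[Proof of Proposition \ref{prop:lower}]
Suppose that the graph of a continuous map $f$ lies in $\{h<E\}$. Let $h'$ be a Morse function which is close to $h$ in $C^2$. The graph lies in $\{h'\le E'\}$ for some regular value $E'<E$ of $h'$. By compactness, if $h'$ is close enough to $h$, all of its critical points in this set have index less than $n$. The set then has the homotopy type of a CW complex of dimension less than $n$ \cite[\S3]{Milnor}, so its $n$-th homology vanishes. But the identity of $B$ factors through this set, by $b\mapsto(b,f(b))\mapsto b$, while $H_n(B;\Z/2)\neq0$.
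\end{proof}

The rest of the section is devoted to Proposition \ref{prop:upper}. We write $m=\dim F$ and $\rho=\lceil\sqrt n\,\rceil$. We will twice use the multijet transversality theorem \cite[Theorem II.4.13]{GG}. It states that if $\mathcal Z$ is a submanifold of the space of $r$-tuples of jets, at distinct points, of maps between two manifolds, then the smooth maps whose $r$-fold multijet is transverse to $\mathcal Z$ form a residual set.

We call $(b;y_1,\dots,y_r)$ a \emph{dependent configuration} if the $y_i$ are distinct critical points of $h(b,\cdot)$ with a common critical value, and the $r$ covectors $\partial_bh(b,y_i)$ span a space of dimension exactly $r-1$. Necessarily $1\le r\le n+1$.

\begin{lemma}\label{lem:generic}
For $h$ in a dense subset of $C^\infty(B\times F)$, the following hold.
\begin{enumerate}
\item[(i)] For each $r$, the dependent configurations form a discrete subset of $B\times F^r$.
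\item[(ii)] In each dependent configuration, the $y_i$ are non-degenerate critical points of $h(b,\cdot)$, and $h(b,\cdot)$ has no further critical point with the same value.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider $r$-tuples of jets at distinct points of $B\times F$. We impose in turn that the base points agree, that the derivatives in $y$ vanish, that the values agree, and that the derivatives in $b$ have rank $r-1$. This defines a submanifold of codimension
\[
(r-1)n+rm+(r-1)+(n-r+1)=r(n+m),
\]
which is the dimension of $(B\times F)^r$. Transversality gives (i). Prescribing a positive corank for one of the Hessians in $y$ increases the codimension. Requiring a further critical point with the same base point and value adds $n+m$ variables and $n+m+1$ conditions. In both cases transversality means that there are no solutions, which gives (ii).
\end{proof}

We argue by contradiction, and assume that $h$ satisfies the hypothesis of Proposition \ref{prop:upper} but that $v(h)>E$. Both properties persist under $C^2$-small perturbations, the first by compactness and the lower semicontinuity of the index. We may therefore assume that $h$ is as in Lemma \ref{lem:generic}. Subtracting a constant, we may also assume that $v(h)=0$. Let
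\[
K=\{(b,y):h(b,y)=0,\ \partial_yh(b,y)=0\},\qquad K_b=\{y:(b,y)\in K\}.
\]
Then $K$ is compact, and $\D^2h$ has index at least $n+2\rho$ at each of its points. We call $b\in B$ \emph{balanced} if $0$ lies in the convex hull of $\{\partial_bh(b,y):y\in K_b\}$.

\begin{lemma}\label{lem:balanced}
There are finitely many balanced points. If $b_0$ is one of them, then $K_{b_0}=\{y_1,\dots,y_r\}$ is a finite set of non-degenerate critical points of $h(b_0,\cdot)$. The covectors $\xi_i=\partial_bh(b_0,y_i)$ satisfy $\sum_iw_i\xi_i=0$ for some $w_i>0$ with $\sum_iw_i=1$, and any $r-1$ of them are linearly independent.
\end{lemma}

\begin{proof}
Choose a minimal set $\{y_1,\dots,y_r\}\subseteq K_{b_0}$ whose covectors have $0$ in their convex hull, with weights $w_i>0$. Every linear relation among the $\xi_i$ is a multiple of $w$, since otherwise we could subtract a multiple of it from $w$ to obtain a nonzero, nonnegative relation with smaller support. Thus any $r-1$ of the $\xi_i$ are independent, and $(b_0;y_1,\dots,y_r)$ is a dependent configuration. Lemma \ref{lem:generic}(ii) gives the description of $K_{b_0}$.

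By the implicit function theorem, each $y_i$ continues to a critical point $y_i(b)$ of $h(b,\cdot)$. As $K$ is compact, $K_b\subseteq\{y_1(b),\dots,y_r(b)\}$ for $b$ near $b_0$. Any $r-1$ of the corresponding covectors remain independent. So if such a $b$ is balanced, then $(b;y_1(b),\dots,y_r(b))$ is a dependent configuration. By Lemma \ref{lem:generic}(i), $b_0$ is isolated among the balanced points. The set of balanced points is closed, by Carath\'eodory's theorem and the compactness of $K$, so it is finite.
\end{proof}

The key step is to lower a nearly optimal map around a balanced point, by an amount which does not depend on the map.

\begin{lemma}\label{lem:surgery}
Let $b_0$ be balanced and let $U$ be a neighborhood of $b_0$. There are an open set $O$ with $b_0\in O\subset U$, a number $\delta>0$, and a residual set $\mathcal G\subseteq C^\infty(B,F)$ with the following property. If $0<\eps<\delta$ and $f\in\mathcal G$ satisfies $h(b,f(b))<\eps$ on $B$, then there is a continuous map $\tilde f$, equal to $f$ outside a compact subset of $U$, such that
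\[
h(b,\tilde f(b))<\eps\ \text{ on }B,\qquad h(b,\tilde f(b))<-\delta\ \text{ on }O .
\]
\end{lemma}

\begin{proof}
We use the notation of Lemma \ref{lem:balanced}, and take normal coordinates on $B$ with $b_0=0$. Let $h_i(b)=h(b,y_i(b))$, so that $h_i(0)=0$ and $dh_i(0)=\xi_i$. Let $\nu_i$ be the index of $y_i$ as a critical point of $h(0,\cdot)$, and let $c_i$ be the number of nonnegative eigenvalues of the Hessian of $h_i$ at $0$. This Hessian is the Schur complement of the $yy$ block in $\D^2h(0,y_i)$. The index of $\D^2h(0,y_i)$ is therefore $\nu_i+n-c_i$, and so
\begin{equation}\label{eqn:slack}
\nu_i\ge c_i+2\rho,\qquad 1\le i\le r .
\end{equation}

\emph{Step 1: a flow in the fiber.} For $b$ near $0$, choose diffeomorphisms $\psi_b$ of $F$, depending smoothly on $b$, with $\psi_0=\mathrm{id}$ and $\psi_b(y_i)=y_i(b)$. Let $g_b(y)=h(b,\psi_b(y))$. Each $y_i$ is then a critical point of every $g_b$, with value $h_i(b)$. Choose $a>0$ such that the $y_i$ are the only critical points of $g_0$ in $A=\{|g_0|\le4a\}$. If $d(y)$ denotes the distance to $\{y_1,\dots,y_r\}$, then on $A$ we have
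\[
|\D g_0(y)|\ge c\,d(y),\qquad|\D g_b(y)-\D g_0(y)|\le C|b|\,d(y).
\]
After shrinking $U$, we thus have for all $b\in U$ that $|g_b-g_0|\le a$ on $F$ and that $(\D g_b,\D g_0)\ge0$ on $A$.

Let $\beta\ge0$ be a smooth function on $\R$ which is positive exactly on $(-3a,4a)$, and let $\phi_T$ be the flow of $-\beta(g_0)\D g_0$. Then $T\mapsto g_b(\phi_T(y))$ is non-increasing for all $b\in U$ and $y\in F$. Let $Z_i$ be the set of $y$ with $g_0(y)<3a$ and $\phi_T(y)\to y_i$ as $T\to\infty$. The $y_i$ are non-degenerate and all lie at the same level. Hence these stable manifolds are disjoint embedded discs, $Z_i$ has codimension $\nu_i$, and $Z_i\cap\{g_0\le2a\}$ is compact. Along any other orbit starting in $\{g_0\le2a\}$, the limit of $g_0$ is at most $-3a$. Thus for $b\in U$ and $g_0(y)\le2a$,
\begin{equation}\label{eqn:limit}
\lim_{T\to\infty}g_b(\phi_T(y))=h_i(b)\ \text{ if }y\in Z_i,\qquad
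\lim_{T\to\infty}g_b(\phi_T(y))\le-2a\ \text{ if }y\notin\bigcup_iZ_i .
\end{equation}

\emph{Step 2: coordinates in the base.} Let $\bar h=\sum_iw_ih_i$, so that $d\bar h(0)=0$, and let
\[
x=(h_1-\bar h,\dots,h_{r-1}-\bar h).
\]
The components of $x$ have independent differentials $\xi_1,\dots,\xi_{r-1}$ at $0$. Each $h_i-\bar h$, including the case $i=r$, is a linear function of $x$. Intersect $\ker dx(0)$ with a maximal negative definite subspace of the Hessian of each $h_i$. This gives a subspace $V$, of codimension at most $\sum_ic_i$ in $\ker dx(0)$, on which the Hessian of $\bar h$ is negative definite. Complete $x$ to a system of coordinates $(x,u,z)$, centered at $0$, such that $V=\ker dx(0)\cap\ker du(0)$. Any of the three groups of coordinates may be empty. We have
\[
\dim x=r-1,\qquad\dim u\le\sum_ic_i .
\]
Since $d\bar h(0)=0$, the Hessian of $\bar h$ at $0$ does not depend on the coordinates, so $\partial_z^2\bar h(0)$ is negative definite. By the implicit function theorem, we may subtract a function of $(x,u)$ from $z$ so that $\partial_z\bar h=0$ on $\{z=0\}$.

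From now on we use these coordinates, and let $\mathcal B\subset U$ be a small closed ball of radius $R$ around $0$. On $\mathcal B$, the function $\bar h$ is concave in $z$ and is maximal at $z=0$. As $h_i-\bar h$ depends only on $x$,
\begin{equation}\label{eqn:collapse}
h_i(x,u,tz)\ge h_i(x,u,z)\qquad\text{for }(x,u,z)\in\mathcal B,\ 0\le t\le1,\ 1\le i\le r .
\end{equation}
Any $r-1$ of the $\xi_i$ form a basis of the linear forms in $x$. So for each $j$ there is a constant vector $e_j$, with zero $u$ and $z$ components, such that $\xi_i(e_j)=2$ for all $i\ne j$. (If $r=1$, then $e_1=0$.) Decreasing $R$, we may assume that
\begin{equation}\label{eqn:shear}
dh_i(e_j)\ge1\quad\text{on }\mathcal B,\qquad\text{for all }i\neq j .
\end{equation}
We let $O$ be the open ball of radius $R/8$, and choose $0<\delta\le a$ with $2\delta\max_j|e_j|\le R/2$.

\emph{Step 3: general position.} Let $r'=\min(r,\rho)$. Let $P$ be the linear space $\{z=0\}$, let $L\subseteq P$ be the span of $e_1,\dots,e_{r'}$, and let $\Pi:P\to P/L$ be the quotient map. Fix an open ball in $U$ slightly larger than $\mathcal B$. Let $\mathcal M$ be the manifold of $r'$-tuples of distinct points of $P$ which lie in this ball and have the same image under $\Pi$. Then $\dim\mathcal M\le\dim P+(r'-1)\dim L$. We claim that
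\begin{equation}\label{eqn:count}
\dim\mathcal M<\nu_1+\dots+\nu_{r'} .
\end{equation}
If $r\le\rho$, then $\dim L\le r-1$, so $\dim\mathcal M\le\sum_{i=1}^r(c_i+r-1)$. If $r>\rho$, then $\dim L\le\rho$, so $\dim\mathcal M\le n+\rho(\rho-1)<2\rho^2$. In both cases (\ref{eqn:count}) follows from (\ref{eqn:slack}).

By (\ref{eqn:count}), the tuples $(b_i,\psi_{b_i}(y_i'))_{i\le r'}$ with $(b_i)\in\mathcal M$ and $y_i'\in Z_i$ form a submanifold of $(B\times F)^{r'}$ of codimension greater than $r'n$. Let $\mathcal G$ be the set of smooth maps $f$ for which no tuple $(b_i,f(b_i))_{i\le r'}$ lies in this submanifold. By the multijet transversality theorem, applied to $0$-jets, $\mathcal G$ is residual.

Now let $f$ and $\eps$ be as in the statement. For $b\in\mathcal B$, let $f_0(b)=\psi_b^{-1}(f(b))$. Then $g_b(f_0(b))<\eps$, and so $g_0(f_0(b))<2a$. The sets
\[
Y_i=\{b\in\mathcal B:f_0(b)\in Z_i\},\qquad1\le i\le r,
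\]
are therefore compact and disjoint. By (\ref{eqn:limit}) and monotonicity along the flow,
\begin{equation}\label{eqn:onY}
h_i<\eps\quad\text{on }Y_i .
\end{equation}
Since $f\in\mathcal G$ and the $Y_i$ are disjoint, the compact sets $\Pi(Y_j\cap P)$, $j\le r'$, have no common point. Their complements cover $P/L$, so there is a continuous partition of unity $\pi_1,\dots,\pi_{r'}$ on $P/L$ with $\pi_j=0$ on $\Pi(Y_j\cap P)$. We define
\[
e(x,u)=\sum_{j=1}^{r'}\pi_j\big(\Pi(x,u,0)\big)\,e_j\in L .
\]

\emph{Step 4: the new map.} For $j=1,2,3$, let $\chi_j:\mathcal B\to[0,1]$ be continuous, with $\chi_j(b)=1$ for $|b|\le jR/8$ and $\chi_j(b)=0$ for $|b|\ge(j+1)R/8$. For $b=(x,u,z)\in\mathcal B$ let
\[
b'=\big(x,u,(1-\chi_2(b))z\big),\qquad\Theta(b)=b'+2\delta\chi_1(b)\,e(x,u).
\]
Then $\Theta$ is a continuous map from $\mathcal B$ to itself, and $\Theta(b)=b$ for $|b|\ge3R/8$. We claim that
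\begin{equation}\label{eqn:gain}
\Theta(b)\in Y_i\quad\Longrightarrow\quad h_i(b)<\eps-2\delta\chi_1(b).
\end{equation}
By (\ref{eqn:collapse}) we have $h_i(b)\le h_i(b')$. If $\chi_1(b)=0$, then $\Theta(b)=b'$, and the claim follows from (\ref{eqn:onY}). If $\chi_1(b)>0$, then $\chi_2(b)=1$. In this case $b'$ and $\Theta(b)$ both lie in $P$ and have the same image under $\Pi$. If $\Theta(b)\in Y_i$, then either $i>r'$ or $\pi_i(\Pi(b'))=0$. In either case, $e(x,u)$ is a convex combination of vectors $e_j$ with $j\ne i$. Integrating (\ref{eqn:shear}) along the segment from $b'$ to $\Theta(b)$ gives
\[
h_i(b')+2\delta\chi_1(b)\le h_i(\Theta(b))<\eps,
\]
which proves (\ref{eqn:gain}).

For $T>0$, let $\tilde f=f$ outside $\mathcal B$, and on $\mathcal B$ let
\[
\tilde f(b)=\psi_b\Big(\phi_{T\chi_3(b)}\big(f_0(\Theta(b))\big)\Big).
\]
This agrees with $f$ for $|b|\ge R/2$, so $\tilde f$ is continuous. For $|b|\ge3R/8$ we have $\Theta(b)=b$, and hence $h(b,\tilde f(b))\le h(b,f(b))<\eps$. For $|b|\le3R/8$ we have
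\[
h(b,\tilde f(b))=g_b\big(\phi_T(f_0(\Theta(b)))\big),
\]
which is continuous in $b$ and non-increasing in $T$. By (\ref{eqn:limit}) and (\ref{eqn:gain}), its limit as $T\to\infty$ is less than $\eps$ for $|b|\le3R/8$, and is less than $-\delta$ for $|b|\le R/8$. By compactness, both strict inequalities hold on these closed balls for some finite $T$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:upper}]
We continue to assume that $v(h)=0$ as above. Apply Lemma \ref{lem:surgery} in disjoint neighborhoods of the finitely many balanced points. Let $O$ be the union of the resulting open sets, and let $\delta$ be the least of the resulting constants. (If there are no balanced points, let $O=\emptyset$ and $\delta=1$.) For $\eps\ge0$, define the compact set
\[
C_\eps=\{h\le-\delta\}\cup\big(\{h\le\eps\}\setminus(O\times F)\big).
\]
A finite intersection of residual sets is dense in $C^\infty(B,F)$, and hence in $C(B,F)$. As $v(h)=0$, for each $0<\eps<\delta$ there is thus a map $f$, lying in all of the sets $\mathcal G$, with $h(b,f(b))<\eps$ on $B$. Modifying it in each of the disjoint neighborhoods, we see that $C_\eps$ contains the graph of a continuous map.

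If $b\notin O$, then $b$ is not balanced. By separation, there is a tangent vector at $b$ on which $\partial_bh(b,y)$ is negative for all $y\in K_b$. As $K$ is compact, any smooth extension of this vector has the same property near $b$. The property is preserved by convex combinations, so a partition of unity gives a smooth vector field $\zeta$ on $B$ with $\partial_bh(\zeta)<0$ on $K\setminus(O\times F)$. For $\omega>0$, let $\Phi_t$ be the flow on $B\times F$ of the vector field
\[
\big(\zeta(b),\,-\omega\D_yh(b,y)\big).
\]
The derivative of $h$ along this field is $\partial_bh(\zeta)-\omega|\D_yh|^2$. For large $\omega$, this is negative on the compact set $\{h=0\}\setminus(O\times F)$.

Thus $h\le0$ on $C_0$, and the derivative of $h$ along the flow is negative at each point of $C_0$ where $h=0$. It follows that $h\circ\Phi_t<0$ on $C_0$ for some small $t>0$. The compact sets $C_\eps$ decrease to $C_0$, so $h\circ\Phi_t<0$ on $C_\eps$ for some $0<\eps<\delta$.

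Since $\zeta$ depends only on $b$, the map $\Phi_t$ covers a diffeomorphism of $B$, and so it sends graphs of continuous maps to graphs of continuous maps. Applying it to a graph contained in $C_\eps$, we obtain a graph contained in $\{h<0\}$. This contradicts $v(h)=0$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AEK}
{\sc Ajanki, O.~H., Erd{\H{o}}s, L., and Kr{\"u}ger, T.}
Stability of the matrix Dyson equation and random matrices with correlations.
{\em Probab. Theory Related Fields 173} (2019), 293--373.

\bibitem{Aubin}
{\sc Aubin, J.-P.}
{\em Optima and Equilibria}, second ed., vol.~140 of Graduate Texts in Mathematics. Springer, 1998.

\bibitem{ABC}
{\sc Auffinger, A., Ben~Arous, G., and \v{C}ern\'y, J.}
Random matrices and complexity of spin glasses.
{\em Comm. Pure Appl. Math. 66} (2013), 165--201.

\bibitem{AC}
{\sc Auffinger, A., and Chen, W.-K.}
Free energy and complexity of spherical bipartite models.
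{\em J. Stat. Phys. 157} (2014), 40--59.

\bibitem{BD}
{\sc Bray, A.~J., and Dean, D.~S.}
Statistics of critical points of Gaussian fields on large-dimensional spaces.
{\em Phys. Rev. Lett. 98} (2007), 150201.

\bibitem{CM}
{\sc Chen, H.-B., and Mourrat, J.-C.}
Free energy of non-convex multi-species spherical spin glasses.
{\em arXiv:2609.32710} (2026).

\bibitem{GG}
{\sc Golubitsky, M., and Guillemin, V.}
{\em Stable Mappings and Their Singularities}, vol.~14 of Graduate Texts in Mathematics. Springer, 1973.

\bibitem{Goo}
{\sc Goodwillie, T.~G.}
Calculus II: Analytic functors.
{\em K-Theory 5} (1992), 295--332.

\bibitem{GS}
{\sc Grove, K., and Shiohama, K.}
A generalized sphere theorem.
{\em Ann. of Math. (2) 106} (1977), 201--211.

\bibitem{HS}
{\sc Huang, B., and Sellke, M.}
Algorithmic threshold for multi-species spherical spin glasses.
{\em arXiv:2303.12172} (2023).

\bibitem{Kiv}
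{\sc Kivimae, P.}
The ground state energy and concentration of complexity in spherical bipartite models.
{\em arXiv:2107.13138} (2021).

\bibitem{McK}
{\sc McKenna, B.}
Complexity of bipartite spherical spin glasses.
{\em arXiv:2105.05043} (2021).

\bibitem{Michael}
{\sc Michael, E.}
Continuous selections. II.
{\em Ann. of Math. (2) 64} (1956), 562--580.

\bibitem{Milnor}
{\sc Milnor, J.}
{\em Morse Theory}, vol.~51 of Annals of Mathematics Studies. Princeton University Press, 1963.

\bibitem{Sub17}
{\sc Subag, E.}
The complexity of spherical $p$-spin models---a second moment approach.
{\em Ann. Probab. 45} (2017), 3385--3450.

\bibitem{Sub21}
{\sc Subag, E.}
Following the ground states of full-RSB spherical spin glasses.
{\em Comm. Pure Appl. Math. 74} (2021), 1021--1044.

\bibitem{SubTAP}
{\sc Subag, E.}
TAP approach to multispecies spherical spin glasses II: The free energy of the pure models.
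{\em Ann. Probab. 51} (2023), 1004--1024.

\end{thebibliography}

\end{document}
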